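# The Sample Complexity of Learning Random Quadratic Transformations Is a Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic transformation is the law of $(x^\top Q_1x,\dots,x^\top Q_dx)$ for a hidden seed $x\sim\mathcal N(0,\mathrm{Id}_r)$. Chen, Li, Li and Zhang showed that smoothed matrices $Q_a$ can be recovered, up to rotation, from $\mathrm{poly}(r)$ samples when $d\ge\widetilde\Omega(r^2)$. We determine the statistical cost of lowering $d$.

For Gaussian random matrices and $d=r^\gamma$ with $\gamma<1$ and $2/\gamma\notin\mathbb Z$, the optimal number of samples is
$$\Theta\big(r^3\,(r/d)^{\lceil 2/\gamma\rceil}\big).$$
For $\gamma>1$ it is $\Theta(r^2)$. The optimal exponent therefore has infinitely many jumps. When $2\le d\le r^{o(1)}$, no algorithm succeeds with polynomially many samples, whatever its running time. The lower bounds apply to the smoothed model and extend to every constant degree.

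## 1 Introduction

A generative model maps a hidden Gaussian seed to an observed vector. Chen, Li, Li and Zhang [CLLZ22] studied the case where each of the $d$ outputs is a homogeneous polynomial in an $r$-dimensional seed. Their first main theorem learns the parameters of a quadratic map in polynomial time under two assumptions: the coefficients are randomly perturbed, and $d\ge\widetilde\Omega(r^2)$.

Their lower bound addresses the first assumption. It uses two specially designed quadratic forms with matching moments, and it says nothing about perturbed instances. The second assumption enters because their algorithm needs $Q_1,\dots,Q_d$ to span all symmetric matrices. They interpret it as a blessing of dimensionality, in which each output is another view of the seed. This suggests the following question.

> *How many views are needed, and how many samples does it cost to have fewer?*

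### 1.1 Our Contributions

**A tight tradeoff for quadratic transformations.** We answer the question up to constant factors for Gaussian random coefficients. These are smoothed instances in the sense of [CLLZ22], with a perturbation of constant size. We normalize so that $\|Q_a\|_F\approx1$, which makes error $1$ trivial.

**Theorem 1.1** (Informal, see Theorem 10.1). *Fix $\gamma>0$ and $\varepsilon\in(0,1)$, and let $d=\lfloor r^\gamma\rfloor$. The number of samples needed to parameter learn a random quadratic transformation to error $\varepsilon$ is*
$$\Theta(r^2)\ \text{ if }\gamma>1,\qquad \Theta\big(r^3(r/d)^{\lceil2/\gamma\rceil}\big)\ \text{ if }\gamma<1\text{ and }2/\gamma\notin\mathbb Z.$$

| range of $\gamma$ | $(1,\infty)$ | $(\frac23,1)$ | $(\frac12,\frac23)$ | $(\frac25,\frac12)$ | $(\frac2m,\frac2{m-1})$ |
|---|---|---|---|---|---|
| exponent of $r$ | $2$ | $6-3\gamma$ | $7-4\gamma$ | $8-5\gamma$ | $3+m(1-\gamma)$ |

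Removing outputs makes the problem harder, although it also removes unknowns. The jumps are abrupt. Near $d=r^{2/m}$ with $m\ge3$, dividing $d$ by $\log^4r$ multiplies the sample complexity by at least $r^{1-2/m}$.

**Lower bounds for every degree.** Our lower bound is not specific to quadratics, and it becomes superpolynomial when $d$ is small.

**Theorem 1.2** (Informal, see Theorem 6.1). *Parameter learning a random degree-$\omega$ transformation with $d=r^\gamma$ outputs, $\gamma<1$, requires $\Omega\big(r^{3\omega/2}(r^{\omega/2}/d)^{\lceil\omega/\gamma\rceil}\big)$ samples. For $2\le d\le r^{1/4}$ and small constant error, it requires $\max\{r^{\Omega(\log r/\log d)},\exp(r^{\Omega(1/d)})\}$ samples.*

The parameter learning guarantee of [CLLZ22] therefore cannot be extended to $2\le d\le r^{o(1)}$. Any extension to $d=r^\gamma$ must have a sample exponent of at least $2/\gamma+1$ when $\gamma<1$.

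**Scope.** The lower bounds concern parameter learning, not density estimation. The matching estimators are for random quadratic networks and are not computationally efficient. We do not determine the sample complexity inside the polylogarithmic windows around the jumps, nor whether Theorem 1.2 is tight for $\omega\ge3$.

## 2 Generative Model

Fix $\omega\ge2$. Let $\mathcal V$ be the space of symmetric order-$\omega$ tensors on $\mathbb R^r$ with the Frobenius inner product. Its dimension is $N=\binom{r+\omega-1}{\omega}$. An orthogonal matrix $U$ acts on $\mathcal V$ by $F_U=U^{\otimes\omega}$, so $F_UQ=UQU^\top$ when $\omega=2$.

**Definition 2.1** (Random Networks). Let $G_1,\dots,G_d$ be independent standard Gaussian vectors in $\mathcal V$, and put $T_a=G_a/\sqrt N$. A sample is $z=(\langle T_a,x^{\otimes\omega}\rangle)_{a\in[d]}$ for a fresh $x\sim\mathcal N(0,\mathrm{Id}_r)$. When $\omega=2$ we write $Q_a$ for $T_a$.

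**Definition 2.2** (Sample Complexity). As in [CLLZ22], the parameter distance is
$$d_{\mathsf G}(T,\widehat T)=\min_{U\text{ orthogonal}}\ \max_{a\in[d]}\|F_UT_a-\widehat T_a\|_F.$$
Let $n_\omega(r,d,\varepsilon)$ be the least $n$ for which some randomized estimator, given $n$ samples, achieves $d_{\mathsf G}(T,\widehat T)\le\varepsilon$ with probability at least $2/3$. The probability includes the draw of the network.

**Remark 2.3** (Random networks are smoothed). A $\rho$-fully-smoothed network in [CLLZ22] has the form $\overline Q_a+(\rho/r)X_a$. Here $\overline Q_a$ is an unknown base matrix, and $X_a$ is symmetric with independent $\mathcal N(0,1)$ entries on and above the diagonal. Take $\rho^2=r/(r+1)$, and let $\overline Q_a$ be diagonal with independent $\mathcal N(0,\frac1{r(r+1)})$ entries. This gives exactly Definition 2.1.

For $d\le e^r$, these base matrices all have norm at most $1$ with probability $1-o(1)$. Hence an algorithm that succeeds with probability $0.7$ for every such base needs at least $n_2(r,d,\varepsilon)$ samples.

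## 3 Technical Overview

We describe the quadratic case with $d\ll r$.

**Counting information.** Learning the network requires about $dr^2$ bits. The moments of order below $k$ consist of about $d^{k-1}$ numbers. If $d^{k-1}\ll dr^2$, knowing them to polynomial precision is not enough. We show that all higher orders together supply only $O((d/r)^k)$ bits per sample. Thus $n\gtrsim dr^2(r/d)^k$, and the best choice is $k=\lceil2/\gamma\rceil+1$.

**Inverting the cumulants.** To match this bound, we must recover the network from its order-$k$ cumulants as soon as they outnumber the unknowns. We can afford only a small constant relative error in those cumulants.

We follow the plan of [CLLZ22]: build a linear map $W$ on matrices that takes the truth to a candidate, and show that $W$ comes from a rotation. Two difficulties arise.

1. The matrices $Q_a$ span a tiny subspace, so they do not determine $W$. However, their symmetrized products of length $k-1$ form a well-conditioned spanning set when $d^{k-1}\gg r^2$. We define $W$ using products from a small fraction of the outputs. There are then few possibilities for $W$, and a union bound over them shows that $W$ nearly preserves the whole cumulant tensor.
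2. We cannot lose any power of $r$ in passing from $W$ to a rotation. We prove a dimension-free stability theorem for this step.

**Roadmap.** Sections 4 and 5 cover related work and standard tools. Section 6 proves the lower bounds. Section 7 studies the cumulant tensor. Sections 8 and 9 give the estimators, and Section 10 combines the bounds.

## 4 Related Work

**Learning generative models.** The closest work is [CLLZ22], which follows Li and Dou [LD20]. Its sample lower bound is for worst-case instances with $d=1$. Chen, Li and Li [CLL22] prove statistical query lower bounds for worst-case ReLU generators. Assaad [As26] proves identifiability of a polynomial from moments at correlated seeds, which are not available in our model. We know of no earlier tight bound, or superpolynomial lower bound, for random or smoothed polynomial transformations.

**Orbit recovery.** In multi-reference alignment, the first identifying moment governs the sample complexity as the noise grows in fixed dimension [BRW17, PWBRS17, APS18]. High-dimensional versions appear in [RBO20, DFZ22], and [RBO20] also uses mutual information with a Gaussian prior. Our staircase reflects the same principle. Here there is no added noise, and the relevant moment order depends on how $d$ scales with $r$.

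**Techniques.** The two-copy calculation in Lemma 6.3 is standard in the study of random projections; see Reeves [Ree16]. Bounding information by discretization follows Yang and Barron [YB99]. Our codebooks use rejection sampling, as in [HJMR10], and we select from them by the minimum distance method [DL01]. Lemma 7.3 is in the spirit of Gowers and Hatami [GH17], though its proof is direct. Section 9 uses injectivity of generalized phase retrieval [WX19]. It also uses the principle that a spare point turns finite identifiability into uniqueness (compare [CM23]).

## 5 Preliminaries

Asymptotics are as $r\to\infty$. Constants may depend on the degree, the error $\varepsilon$, and the step index $m$, unless stated otherwise. We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_F$ for Frobenius norms and $\|\cdot\|_{\mathrm{op}}$ for operator norms. A *contraction* is a linear map of operator norm at most $1$, and $K^+$ is the pseudoinverse of $K$. For a finite set $J$, the space $L^2(J)$ and the symbols $\mathrm{avg}$ and $\mathrm{rms}$ refer to the uniform probability measure.

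**Fact 5.1** (Gaussian inequalities). Let $g$ be standard Gaussian in $\mathbb R^D$.

1. A polynomial $f$ of degree at most $e$ satisfies $\|f\|_{L^q}\le(q-1)^{e/2}\|f\|_{L^2}$ for $q\ge2$. It also satisfies $\Pr[|f(g)|\le t\|f\|_{L^2}]\le Ce\,t^{1/e}$ [CW01].
2. An $L$-Lipschitz $f$ satisfies $\mathrm{Var}\,f\le L^2$ and $\Pr[|f-\mathbb Ef|\ge t]\le2\exp(-t^2/2L^2)$.
3. For $t<1$, any ball of radius $t\sqrt D$ has probability at most $\big(t\exp(\frac{1-t^2}2)\big)^D$.

**Fact 5.2** (Fano). If every fixed output succeeds with prior probability at most $p$, then an estimator based on data $Y$ succeeds with probability at most $(I(G;Y)+\log2)/\log(1/p)$.

**Fact 5.3** (Median of means, see [LM19]). Given $n$ independent copies of a variable with variance at most $\sigma^2$, and $1\le t\le cn$, one can estimate its mean within $C\sigma\sqrt{t/n}$ with probability $1-e^{-t}$.

**Fact 5.4** (Iterated matrix Khintchine inequality, [HP93] and [BLNH24, Theorem 2.4]). Let $Y=\sum g^{(1)}_{i_1}\cdots g^{(q)}_{i_q}A_{i_1\dots i_q}$, where the $g^{(t)}_i$ are independent standard Gaussians and the $A$'s are fixed matrices. Suppose all dimensions and index ranges are at most $D$. Then
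$$\mathbb E\|Y\|_{\mathrm{op}}\le C_q(\log 2D)^{q/2}\max_{\mathcal A}\|\mathcal A\|_{\mathrm{op}}.$$
The maximum is over the *flattenings* $\mathcal A$ of the coefficient tensor, obtained by appending each $i_t$ to either the row index or the column index.

**Fact 5.5** (Decoupling). For a linear map $\mathcal L$ into a normed space and independent standard Gaussian vectors $g,g'$,
$$\mathbb E\|\mathcal L(g\otimes g-\mathbb E\,g\otimes g)\|\le2\,\mathbb E\|\mathcal L(g\otimes g')\|.$$
This follows from Jensen's inequality, since $g\otimes g-g'\otimes g'$ has the same law as $g\otimes g'+g'\otimes g$.

## 6 Information-Theoretic Lower Bound

**Theorem 6.1.** *Fix $\omega\ge2$ and $\varepsilon\in(0,1)$. There are $d_0(\omega,\varepsilon)$ and $\varepsilon_0(\omega)>0$ such that the following hold for large $r$.*

1. *If $d\ge d_0$, then $n_\omega(r,d,\varepsilon)\ge cr^\omega$.*
2. *Fix an integer $m\ge\omega+1$. If $d_0\le d\le r^{\omega/(m-1)}/\log r$, then $n_\omega(r,d,\varepsilon)\ge c\,r^{3\omega/2}(r^{\omega/2}/d)^m$.*
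3. *If $2\le d\le r^{1/4}$ and $\varepsilon\le\varepsilon_0$, then $n_\omega(r,d,\varepsilon)\ge\max\big\{r^{\log r/(3\log(d+1))},\ \exp(r^{1/(10d)})\big\}$.*

### 6.1 Information Needed

**Lemma 6.2.** *Suppose that $d\ge d_0$, or that $d\ge2$ and $\varepsilon\le\varepsilon_0$. For every fixed $\widehat T$,*
$$\Pr\big[\|G\|\le2\sqrt{dN},\ d_{\mathsf G}(T,\widehat T)\le\varepsilon\big]\le e^{-cdN}.$$
*When $d\ge d_0$, this also holds for $G\sim\mathcal N(\mu,P)$, where $\mu$ is arbitrary and $P$ is an orthogonal projection of rank at least $(1-c)dN$.*

*Proof.* If the event is nonempty, then $\|\widehat T\|\le3\sqrt d$. The orthogonal group has an $\eta$-net in operator norm of size at most $(C/\eta)^{\binom r2}\le(C/\eta)^N$ [Sza98]. Also $\|F_U-F_{U'}\|_{\mathrm{op}}\le\omega\|U-U'\|_{\mathrm{op}}$. So the event is covered by $(C/\eta)^N$ balls of radius $(\varepsilon+3\omega\eta)\sqrt{dN}$.

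In the first case, choose $\eta$ with $\varepsilon+3\omega\eta=(1+\varepsilon)/2$. Project onto the range of $P$ and apply Fact 5.1(3). For small $c$, each ball has probability $e^{-\Omega(dN)}$. This dominates the number of balls once $d\ge d_0$.

In the second case, choose $\eta=\varepsilon$. The total probability is at most $(C/\varepsilon)^N(C\omega\varepsilon)^{dN}\le(C_\omega\varepsilon)^{dN/2}$, where $C$ is absolute. ∎

Since $\Pr[\|G\|>2\sqrt{dN}]\le2e^{-dN/2}$, Fact 5.2 shows that success with probability $2/3$ requires
$$I(G;\text{samples})\ge c\,dN.\tag{1}$$

### 6.2 Information Supplied

Write $x=\|x\|\theta$ and $y=(\langle G_a,\theta^{\otimes\omega}\rangle)_{a\in[d]}$. Then $z=\|x\|^\omega y/\sqrt N$, and $\|x\|$ is independent of $(G,y)$. Let $P_G$ be the law of $y$ given $G$. Let $\nu=\mathcal N(0,\mathrm{Id}_d)$, let $h_\alpha$ be its orthonormal Hermite polynomials, and put $c_\alpha=\mathbb E_{P_G}h_\alpha$.

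**Lemma 6.3.** *If $d\le r/4$, then for every $j\ge1$,*
$$\tau_j:=\mathbb E\sum_{|\alpha|\ge j}c_\alpha^2\le C\big(d\,(2\omega j/r)^{\omega/2}\big)^j,$$
*where $C$ is absolute. Almost surely, $P_G$ has density $L_G=\sum_\alpha c_\alpha h_\alpha\in L^2(\nu)$.*

*Proof.* Take independent directions $\theta,\theta'$ and let $t=\langle\theta,\theta'\rangle$. Given these directions, the pairs $(y_a,y'_a)$ are independent standard Gaussian pairs with correlation $t^\omega$. Hence $\mathbb Ec_\alpha^2=\mathbb E\,t^{\omega|\alpha|}$.

Every $\alpha$ with $|\alpha|\ge j$ is a sum of $j$ unit vectors and another multi-index. Therefore $\sum_{|\alpha|\ge j}s^{|\alpha|}\le(ds)^j(1-s)^{-d}$ for $0\le s<1$. Taking $s=|t|^\omega\le t^2$ gives
$$\tau_j\le d^j\,\mathbb E\big[|t|^{\omega j}(1-t^2)^{-d}\big].$$

The density of $t$ is $Z_r^{-1}(1-t^2)^{(r-3)/2}$, with $Z_r=\Theta(r^{-1/2})$. The last expectation is thus $(Z_{r-2d}/Z_r)\,\mathbb E|t'|^{\omega j}$, where $t'$ is a coordinate of a uniform unit vector in dimension $r-2d\ge r/2$. The bound follows from $\mathbb E|t'|^p\le(2p/r)^{p/2}$ for $p\ge2$.

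In particular, $L_G\in L^2(\nu)$ almost surely. The compactly supported measure $P_G$ and the signed measure $L_G\nu$ have equal moments and entire Laplace transforms, so they coincide. ∎

**Lemma 6.4.** *Let $d\le r/4$ and $k\ge1$. Put $M=\binom{d+k-1}{k-1}$ and $\beta=4k^2d(2\omega k/r)^{\omega/2}$. If $\beta\le1/4$, then for an absolute constant $C$,*
$$I(G;n\text{ samples})\le CM\log(2nM)+n(C\beta)^k.$$

*Proof.* By data processing, we may replace the samples by $n$ draws from $P_G$.

Let $u=\sum_{1\le|\alpha|<k}c_\alpha h_\alpha$. Round its fewer than $M$ coefficients toward zero to multiples of $(nM)^{-1/2}$, and call the result $\tilde u$. Then $\|u-\tilde u\|_{L^2(\nu)}^2\le1/n$. Since $\mathbb Ec_\alpha^2\le1$, the entropy of $\tilde u$ is at most $CM\log(2nM)$.

Let $g=\max(1+\tilde u,\frac12)$, and let $R_{\tilde u}$ be the probability measure proportional to $g\nu$. Conditioning on $\tilde u$ gives
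$$I(G;\text{samples})\le H(\tilde u)+n\,\mathbb E\,\mathrm{KL}(P_G\|R_{\tilde u}).$$
Two applications of $\log s\le s-1$ give
$$\mathrm{KL}(P_G\|R_{\tilde u})\le\int\Big(L_G\log\frac{L_G}g-L_G+g\Big)d\nu\le\int\frac{(L_G-g)^2}g\,d\nu\le2\|L_G-g\|_{L^2(\nu)}^2.$$
Pointwise,
$$|L_G-g|\le|L_G-1-u|+|u-\tilde u|+(-\tfrac12-u)_+.$$
The first two terms have mean squares at most $\tau_k\le C\beta^k$ and $1/n$. The third term is at most $(2|u|)^k$.

To bound it, evaluate $u$ at an independent $w\sim\nu$. The part of $u$ with $|\alpha|=j$ is a polynomial of degree at most $2j$ in the Gaussian vector $(G,w)$, and its mean square is at most $\tau_j$. By Fact 5.1(1),
$$\|u\|_{L^{2k}(G,w)}\le\sum_{1\le j<k}(2k)^j\sqrt{\tau_j}\le C\sum_{j\ge1}\beta^{j/2}\le2C\sqrt\beta.$$
So the third term has mean square at most $(C\beta)^k$, after enlarging $C$. ∎

### 6.3 Proof of Theorem 6.1

**Part 1.** Reveal the seeds to the learner. Given $n\le cN$ seeds and samples, $G$ is Gaussian, and its covariance is a projection of rank at least $d(N-n)$. Lemma 6.2 shows that the success probability is $o(1)$.

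**Part 2.** Take $k=m+1$. We may assume $n\le r^{O(1)}$. Then $\beta=O(d/r^{\omega/2})=o(1)$, and
$$M\log(2nM)=O(d^m\log r)=O\big(dr^\omega/\log^{m-2}r\big)=o(dN).$$
Lemma 6.4 and (1) give $n\ge c\,dN(r^{\omega/2}/d)^{m+1}$, which is the claim.

**Part 3.** Suppose $k\le r^{1/10}$ and $M\le r$. Then $\beta=O(r^{0.45-0.45\omega})$, so $C\beta\le r^{-1/3}$. If $n\le r^{k/3}$, Lemma 6.4 bounds the information by $O(rk\log r)=o(dN)$, contradicting (1). Hence $n>r^{k/3}$.

Since $M\le\min\{(d+1)^{k-1},k^d\}$, we may take either $k=\lfloor\log r/\log(d+1)\rfloor+1$ or $k=\lfloor r^{1/(10d)}\rfloor$. These give the two bounds. ∎

## 7 The Cumulant Tensor

From now on $\omega=2$. For fixed $k\ge2$, define the symmetric multilinear form
$$\Psi_k(H_1,\dots,H_k)=\sum_{\pi\in\mathcal S_{k-1}}\mathrm{Tr}(H_{\pi(1)}\cdots H_{\pi(k-1)}H_k).$$
We regard it as a tensor in $\mathcal V^{\otimes k}$, and put $\Phi_k=\Psi_k/\|\Psi_k\|_F$. Expanding $-\frac12\log\det(\mathrm{Id}-2\sum_it_iH_i)$ shows that the joint cumulant of the variables $x^\top H_ix$ is $2^{k-1}\Psi_k(H_1,\dots,H_k)$.

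### 7.1 Basic Properties

Let $W$ be a contraction on $\mathcal V$, extended by zero on antisymmetric matrices. Its entries $W_{ij,i'j'}$ are symmetric in $i,j$ and in $i',j'$, and $\|W\|_F^2\le N\le r^2$.

We use two reshapings of $W$. The first is the symmetric $r^2\times r^2$ matrix $E_{ii',jj'}=W_{ij,i'j'}$. The second is the $r\times r^3$ matrix $R$ with row index $i$. Since $RR^\top$ is a partial trace of $WW^\top$,
$$RR^\top\preceq r\,\mathrm{Id}.\tag{2}$$

**Lemma 7.1.** *For $k\ge3$, we have $\|\Psi_k\|_F^2=\Theta(r^k)$. Uniformly over contractions $W$,*
$$\langle\Phi_k,W^{\otimes k}\Phi_k\rangle=(2/r)^k\,\mathrm{Tr}E^k+o(1).$$

*Proof.* The form $\Psi_k$ is twice a sum of traces, one for each undirected Hamiltonian cycle on $[k]$. So $\langle\Psi_k,W^{\otimes k}\Psi_k\rangle$ is a sum over pairs of cycles. Each term contracts $k$ copies of $W$, joining row indices along one cycle and column indices along the other.

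If the cycles agree, the term is $\mathrm{Tr}E^k$. Otherwise, two copies of $W$ share one row index and no column index. Contracting them gives $R^\top R$, whose Frobenius norm is at most $r^{3/2}$ by (2). By Cauchy–Schwarz, the whole term is then at most $r^{3/2}\|W\|_F^{k-2}\le r^{k-1/2}$ in magnitude. Hence
$$\langle\Psi_k,W^{\otimes k}\Psi_k\rangle=2(k-1)!\,\mathrm{Tr}E^k+O(r^{k-1/2}).$$

When $W$ is the identity on $\mathcal V$, the matrix $E$ has one eigenvalue $(r+1)/2$, and all others are $\pm\frac12$. Thus $\|\Psi_k\|_F^2=(1+o(1))\,2(k-1)!\,(r/2)^k$. Divide by this, using $|\mathrm{Tr}E^k|\le r^k$. ∎

Define an operator $\Sigma$ on $\mathcal V$ by $\langle H,\Sigma H\rangle=\|\Phi_k(H,\cdot,\dots,\cdot)\|_F^2$.

**Lemma 7.2.** *Let $k\ge3$. The operator $\Sigma$ is scalar on traceless matrices, and all its eigenvalues are $\Theta(1/N)$. If $W$ and $W'$ have operator norm $O(1)$, then*
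$$\|(W^{\otimes k}-W'^{\otimes k})\Phi_k\|_F\le C\|W-W'\|_F/\sqrt N.\tag{3}$$

*Proof.* The operator $\Sigma$ commutes with every $F_U$. It is therefore scalar on traceless matrices and on multiples of the identity. Since $\Psi_k(\cdot,\dots,\cdot,\mathrm{Id})=(k-1)\Psi_{k-1}$, the second scalar is
$$\frac{(k-1)^2\|\Psi_{k-1}\|_F^2}{r\|\Psi_k\|_F^2}=\Theta(r^{-2}).$$
For $k=3$ this uses $\|\Psi_2\|_F^2=N$. As $\mathrm{Tr}\,\Sigma=1$, the first scalar is $(1+o(1))/N$.

For (3), change one tensor factor at a time. Applying a map $X$ to one factor of $\Phi_k$ gives a tensor of squared norm $\mathrm{Tr}(X\Sigma X^\top)\le C\|X\|_F^2/N$. ∎

### 7.2 Approximate Symmetries Come from Rotations

**Lemma 7.3.** *Fix $k\ge3$ and a small $\delta>0$, and let $r$ be large. Suppose a contraction $W$ satisfies $\langle\Phi_k,W^{\otimes k}\Phi_k\rangle\ge1-\delta$. Then there are an orthogonal $U$ and a sign $s$ with*
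$$\|W-sF_U\|_F\le C\delta^{1/4}\sqrt N.$$

*Proof.* Diagonalizing $E$ gives $W=\sum_t\lambda_tV_t\otimes V_t$, where the $V_t\in\mathbb R^{r\times r}$ are Frobenius-orthonormal and $|\lambda_1|\ge|\lambda_2|\ge\cdots$. We have $\sum_t\lambda_t^2\le N$. Also $RR^\top=\sum_t\lambda_t^2V_tV_t^\top$, so (2) gives
$$|\lambda_t|\,\|V_t\|_{\mathrm{op}}\le\sqrt r.\tag{4}$$

We first bound the mass of the large eigenvalues. Let $J=\lfloor r^{1/4}\rfloor$, $W_J=\sum_{t\le J}\lambda_tV_t\otimes V_t$ and $q=\sum_{t\le J}\lambda_t^2$. Let $\Pi$ be the projection onto symmetric matrices. Then
$$\|W_J\Pi\|_F^2=\frac q2+\frac12\sum_{t,t'\le J}\lambda_t\lambda_{t'}\mathrm{Tr}\big((V_t^\top V_{t'})^2\big)\le\frac{q+J^2r}2.$$
The inequality uses (4) and $\|V_t^\top V_{t'}\|_F^2\le\|V_t\|_{\mathrm{op}}\|V_{t'}\|_{\mathrm{op}}$. Since $q=\langle W,W_J\Pi\rangle$, we obtain $q^2\le N(q+r^{3/2})/2$. Therefore $q\le(1+o(1))r^2/4$.

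The other eigenvalues satisfy $\sum_{t>J}|\lambda_t|^k\le N(N/J)^{(k-2)/2}=o(r^k)$. Lemma 7.1 now gives $|\lambda_1|^{k-2}q\ge(1-2\delta)(r/2)^k$, and so
$$|\lambda_1|\ge(1-3\delta)r/2.$$

Let $\sigma_i$ be the singular values of $V_1$. The map $V_1\otimes V_1$ restricted to $\mathcal V$ has singular values $\sigma_i\sigma_j$ for $i\le j$. As $W$ is a contraction,
$$|\lambda_1|=|\langle W,V_1\otimes V_1\rangle|\le\sum_{i\le j}\sigma_i\sigma_j=\tfrac12\Big(\big(\textstyle\sum_i\sigma_i\big)^2+1\Big).$$
Hence $\sum_i\sigma_i\ge(1-4\delta)\sqrt r$. An orthogonal polar factor $U$ of $V_1$ then satisfies $\|V_1-U/\sqrt r\|_F^2\le8\delta$.

With $s=\mathrm{sgn}\,\lambda_1$, it follows that
$$s\langle W,U\otimes U\rangle\ge r|\lambda_1|-2r\sqrt{8\delta N}\ge(1-C\sqrt\delta)N.$$
Both $W$ and $F_U$ have squared Frobenius norm at most $N$ on $\mathcal V$, so the lemma follows. ∎

### 7.3 Products of Random Matrices Are Well-Conditioned

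Let $k=m+1$ and $0\le p\le m$. For a network $H$ and disjoint index sets $J_1,\dots,J_p$, define
$$K_{J_1,\dots,J_p}(H):\mathcal V\to\mathcal V^{\otimes(m-p)}\otimes L^2(J_1\times\dots\times J_p),\qquad X\mapsto\big(\Phi_k(\cdot,\dots,\cdot,X,H_{a_1},\dots,H_{a_p})\big)_{a_i\in J_i}.$$

**Lemma 7.4.** *Suppose $D\le|J_i|\le r$ for all $i$, and $D^m\ge r^2$. Then $K=K_{J_1,\dots,J_p}(G)$ satisfies*
$$N\,\mathbb E\|K^\top K-\Sigma\|_{\mathrm{op}}\le C(\log r)^m\big(D^{-1/2}+rD^{-m/2}\big).$$

*Proof.* The operator $K^\top K$ is formed from two copies of $\Phi_k$. For $i\le p$, one pair of corresponding arguments is contracted against $\mathrm{avg}_{a\in J_i}G_a\otimes G_a$. The other $m-p$ pairs are contracted against $\mathbb E\,G_a\otimes G_a$, which has entries $\frac12(\delta_{jj'}\delta_{ll'}+\delta_{jl'}\delta_{lj'})$. Using this expectation in all $m$ places gives $\Sigma$.

Split each average into its mean and its centered part. Then $K^\top K-\Sigma$ is a sum over the nonempty sets $S\subseteq[p]$ of centered positions. Fix $S$ and put $u=m-|S|$. By Fact 5.5, at a constant cost we may replace each centered part by $\mathrm{avg}_{a\in J_i}G_a\otimes G'_a$, where $G'$ is an independent copy of $G$.

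Write each symmetric Gaussian matrix as $(X+X^\top)/2$, where $X$ has independent standard entries. Expand these sums and both copies of $\Phi_k$. After multiplying by $N$, we get $O(1)$ terms. Each has a prefactor $O(r^{1-m})\prod_{i\in S}|J_i|^{-1}$ and is the compression to $\mathcal V$ of a matrix described by the following diagram.

- Start with two cycles. Each passes through a root and vertices $1,\dots,m$ in some order. Every edge carries an index in $[r]$. The first root gives the row index, and the second gives the column index.
- For $i\in S$, the two copies of vertex $i$ carry independent Gaussian arrays. They are joined by a *label edge* carrying an index in $J_i$.
- For $i\notin S$, delete both copies of vertex $i$. Splice the two loose ends in the first cycle to the two in the second, in one of the two possible ways.

Apart from label edges, this leaves a 2-regular multigraph $\Gamma$ with $2|S|+2$ edges, together with some number $\ell$ of closed loops containing no vertex.

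We apply Fact 5.4 with $q=2|S|\le2m$. A flattening splits the vertices into two sides and separates the roots. Suppose $e$ edges of $\Gamma$ and $b$ label edges cross the split. Note that $e$ is even.

The flattening is a tensor product over edges. A crossing edge gives an identity matrix, of norm $1$. Any other edge gives a vectorized identity, whose norm is the square root of its index range. A closed loop gives the scalar $r$. Including the prefactor, the norm is at most
$$C\,r^{2-u+\ell-e/2}\,D^{-(|S|+b)/2}.\tag{5}$$

**Case 1: $u=0$.** Here $\ell=0$. If $e\ge2$, then (5) is at most $CrD^{-m/2}$. If $e=0$, the two cycles lie on opposite sides, so $b=m$. Then (5) is $Cr^2D^{-m}\le CrD^{-m/2}$.

**Case 2: $u\ge1$.** A closed loop uses at least one edge of each original cycle, and it uses only edges with both endpoints deleted. Each cycle has at most $u-1$ such edges, so $\ell\le u-1$. If $\ell\le u-2$, the power of $r$ in (5) is nonpositive.

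If $\ell=u-1$, the deleted vertices form an arc in each cycle, and the closed loops use all inner edges of both arcs. The remaining ends are spliced across, so $\Gamma$ is a single cycle through both roots. Thus $e\ge2$, and the power of $r$ is again nonpositive. In either situation, (5) is at most $CD^{-1/2}$. ∎

## 8 Learning from Few Outputs

**Theorem 8.1.** *Fix $m\ge3$ and $\varepsilon>0$. If $r^{2/m}\log^3r\le d\le r/\log r$, then $n_2(r,d,\varepsilon)=O(r^3(r/d)^m)$.*

**Section overview.** We first find a candidate whose cumulants fit the data on a subset of the outputs. We show that it defines a map close to a signed rotation, and use that map to estimate the other outputs. We then determine the sign and align two runs of the procedure.

Put $k=m+1$ and $\Phi=\Phi_k$. Let $\delta>0$ be a small constant, chosen last. In this section $C$ and $c$ depend only on $m$, while $C_\delta$ may also depend on $\delta$. Each step uses a fresh batch of
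$$n=C_\delta\,dN(r/d)^k=\Theta\big(r^3(r/d)^m\big)$$
samples, with a sufficiently large constant.

### 8.1 Estimating Cumulants

Let $\mathcal E$ be the event that $\|L_G\|_{L^2(\nu)}\le2$. Since $\tau_1=O(d/r)$, Lemma 6.3 gives $\Pr[\mathcal E]=1-o(1)$. For a $k$-subset $\mathbf a=\{a_1<\dots<a_k\}$ of $[d]$, write $\Phi(G_{\mathbf a})=\Phi(G_{a_1},\dots,G_{a_k})$.

**Lemma 8.2.** *From $k$ samples one can compute a vector $(Z_{\mathbf a})$ with the following property. Given any $G\in\mathcal E$,*
$$\mathbb EZ_{\mathbf a}=\Phi(G_{\mathbf a})\qquad\text{and}\qquad\mathbb E\langle\psi,Z\rangle^2\le Cr^k\|\psi\|^2\quad\text{for all }\psi.$$
*The same holds with $3$ in place of $k$.*

*Proof.* By Lemma 7.1, the joint cumulant of $z_{a_1},\dots,z_{a_k}$ is $\kappa\,\Phi(G_{\mathbf a})$ for a known $\kappa=\Theta(r^{-k/2})$. Define
$$Z_{\mathbf a}=\kappa^{-1}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{t=1}^{|\pi|}\prod_{i\in\pi_t}z^{(t)}_{a_i},$$
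where $\pi$ ranges over partitions of $[k]$, with blocks in a fixed order. The moment–cumulant formula gives the mean.

The contribution of one partition to $\kappa\langle\psi,Z\rangle$ is a product of two independent factors. The first is a constant times a monomial in the variables $\|x^{(t)}\|^2/\sqrt N$, and it has bounded second moment. The second is a multilinear polynomial $f$ of degree $k$ in the coordinates of $y^{(1)},\dots,y^{(k)}$, with coefficient vector $\psi$. By Cauchy–Schwarz and Fact 5.1(1),
$$\mathbb E_{P_G^{\otimes k}}f^2\le\|L_G\|_{L^2(\nu)}^k\,\|f\|_{L^4(\nu^{\otimes k})}^2\le6^k\|\psi\|^2.\qquad∎$$

Let $\mathcal F$ be a finite family of vectors, chosen before the batch is drawn, with $\log(r|\mathcal F|)\le cn$. On $\mathcal E$, Fact 5.3 estimates $\sum_{\mathbf a}\psi_{\mathbf a}\Phi(G_{\mathbf a})$ for all $\psi\in\mathcal F$ simultaneously. With probability $1-1/r$, every error is at most
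$$C\|\psi\|\sqrt{r^k\log(r|\mathcal F|)/n}.\tag{6}$$

### 8.2 Finding a Candidate

Fix $I\subset[d]$ with $d/4\le|I|\le d/2$. Set
$$\varrho=1-\delta^3,\qquad\Lambda=2+\tfrac12\log\frac1{1-\varrho^2},\qquad\zeta=c_0\delta^2/\Lambda,$$
where $c_0=c_0(m)$ is small. Choose disjoint subsets $A_1,\dots,A_k,B_1,\dots,B_m$ of $I$ with $|A_j|=\lfloor\zeta^jd\rfloor$ and $|B_i|=\lfloor\zeta^{k+1}d\rfloor$. Write
$$B=B_1\times\dots\times B_m,\qquad K_B=K_{B_1,\dots,B_m},\qquad K_j=K_{A_{j+1},\dots,A_k}\quad(1\le j\le k).$$

Call an operator $K$ *regular* if $\|K^\top K-\Sigma\|_{\mathrm{op}}\le1/(N\log r)$. By Lemma 7.2, a regular operator satisfies
$$\|K\|_{\mathrm{op}}\le C/\sqrt N,\qquad\|K^+\|_{\mathrm{op}}\le C\sqrt N,\qquad K^+K=\mathrm{Id}.\tag{7}$$
Call a network $H=(H_a)_{a\in I}$ regular if $K_B(H),K_1(H),\dots,K_k(H)$ are all regular. Under our assumption on $d$, the bound in Lemma 7.4 is $O(\log^{-3/2}r)$. So a standard Gaussian network is regular with probability $1-o(1)$.

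Let $v(H)$ list the values $\Phi(H_{\mathbf a})$ on the $k+1$ blocks $A_1\times\dots\times A_k$ and $A_j\times B$ for $j\in[k]$. We regard $v(H)$ as a vector in the direct sum of the $L^2$ spaces of these blocks.

For each $a\in I$, the learner draws a codebook $\mathcal C_a$ of $\lceil e^{\Lambda N}\rceil$ independent standard Gaussian vectors in $\mathcal V$. Let $\mathcal C$ be the set of regular networks in $\prod_{a\in I}\mathcal C_a$.

**Lemma 8.3.** *Using only the outputs in $I$, with probability $1-C\delta$ the learner finds $H\in\mathcal C$ with $\|v(H)-v(G)\|\le5\delta$.*

*Proof.* We first show that a good candidate exists. The density of $\mathcal N(\varrho G_a,(1-\varrho^2)\mathrm{Id})$ relative to $\mathcal N(0,\mathrm{Id})$ is at most $(1-\varrho^2)^{-N/2}e^{\|G_a\|_F^2/2}$. With probability $1-o(1)$, all $a$ satisfy $\|G_a\|_F^2\le2N$, and this bound is then at most $e^{(\Lambda-1)N}$.

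For the analysis, extend each codebook to an infinite independent sequence and run rejection sampling on it with this target law. This yields a standard Gaussian network $\widetilde G$ that is $\varrho$-correlated with $G$. With probability $1-o(1)$, it is regular and every $\widetilde G_a$ lies in $\mathcal C_a$.

By multilinearity,
$$\mathbb E\|v(\widetilde G)-v(G)\|^2=2(k+1)(1-\varrho^k)\le C\delta^3.$$
Hence $\|v(\widetilde G)-v(G)\|\le\delta$ with probability $1-C\delta$.

Now consider all unit vectors $w$ in the direction of a nonzero difference $v(H')-v(H'')$ with $H',H''\in\mathcal C$. There are at most $e^{4\Lambda dN}$ of them. Each $\langle w,v(G)\rangle$ is a combination of the $\Phi(G_{\mathbf a})$ with $\|\psi\|^2\le C_\delta d^{-k}$. By (6), we can estimate all these quantities within $\delta$.

Choose $H\in\mathcal C$ to minimize the largest discrepancy between $\langle w,v(H)\rangle$ and the corresponding estimate. The discrepancy of $\widetilde G$ is at most $2\delta$, and so is that of $H$. Taking $w$ along $v(H)-v(\widetilde G)$ gives $\|v(H)-v(\widetilde G)\|\le4\delta$. ∎

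### 8.3 The Hidden Rotation

For $H\in\mathcal C$, define
$$W=K_B(H)^+K_B(G).$$
When $K_B(G)$ is regular, (7) gives $\|W\|_{\mathrm{op}}\le C$.

**Lemma 8.4.** *With probability $1-o(1)$, every $H\in\mathcal C$ with $\|v(H)-v(G)\|\le5\delta$ satisfies*
$$\|W-sF_U\|_F\le C\delta^{1/4}\sqrt N\tag{8}$$
*for some orthogonal $U$ and sign $s$.*

*Proof.* For $0\le j\le k$, consider the multilinear forms
$$(X_1,\dots,X_j)\mapsto\Phi(X_1,\dots,X_j,G_{a_{j+1}},\dots,G_{a_k})-\Phi(WX_1,\dots,WX_j,H_{a_{j+1}},\dots,H_{a_k}).$$
Let $\Delta_j$ be the root mean square of their Frobenius norms over $a_i\in A_i$. Then $\Delta_0\le5\delta$ and $\Delta_k=\|\Phi-(W^\top)^{\otimes k}\Phi\|_F$. For $j\ge1$, we have $\Delta_j=\|D_j\|_F$, where
$$D_j=K_j(G)-K'_jW,\qquad K'_j=\big((W^\top)^{\otimes(j-1)}\otimes\mathrm{Id}\big)K_j(H).$$

**Step 1: a uniform bound.** We claim that with probability $1-o(1)$,
$$\Delta_j\le\mathrm{rms}_{a\in A_j}\|D_jG_a\|+\delta\qquad\text{for all }H\in\mathcal C,\ j\in[k].\tag{9}$$
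Fix $j$. Condition on the codebooks and on $(G_a)_{a\notin A_j}$. This determines $K_j(G)$ and $K_B(G)$, which we may assume are regular.

The operator $D_j$ depends on $H$ only through the indices in $A_{j+1},\dots,A_k,B_1,\dots,B_m$. It therefore takes at most $\exp(4k\Lambda\zeta^{j+1}dN)$ values. Each has operator norm at most $C/\sqrt N$.

For one such value, $\mathrm{rms}_{a\in A_j}\|D_jG_a\|$ is a $C/\sqrt{N|A_j|}$-Lipschitz function of $(G_a)_{a\in A_j}$ with second moment $\Delta_j^2$. By Fact 5.1(2), its mean is at least $\Delta_j-o(1)$, and (9) fails with probability at most $2\exp(-c\delta^2\zeta^jdN)$. For small $c_0$, a union bound proves the claim.

**Step 2: induction on $j$.** By (7),
$$H_a-WG_a=K_B(H)^+\big(K_B(H)H_a-K_B(G)G_a\big).$$
The block $A_j\times B$ of $v(H)-v(G)$ thus gives $\mathrm{rms}_{a\in A_j}\|H_a-WG_a\|_F\le C\delta\sqrt N$. Now write
$$D_jG_a=\big(K_j(G)G_a-K'_jH_a\big)+K'_j(H_a-WG_a).$$
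Over $a\in A_j$, the first term has root mean square norm exactly $\Delta_{j-1}$, and the second has at most $C\delta$. By (9), $\Delta_j\le\Delta_{j-1}+C\delta$. Hence $\Delta_k\le C\delta$.

**Step 3: passing to a contraction.** Regularity implies that
$$\Sigma^{1/2}W\Sigma^{-1/2}=\big(K_B(H)\Sigma^{-1/2}\big)^+\big(K_B(G)\Sigma^{-1/2}\big)$$
has operator norm at most $1+o(1)$. By Lemma 7.2, it differs from $W$ by a map of rank at most two and bounded norm. Rescaling it gives a contraction $W_0$ with $\|W-W_0\|_F=o(\sqrt N)$.

By (3) and Step 2, $\langle\Phi,W_0^{\otimes k}\Phi\rangle\ge1-C\delta$. Lemma 7.3 now gives (8). ∎

### 8.4 Recovering the Other Outputs

Fix the $H$ found in Lemma 8.3, and suppose that $\|W\|_{\mathrm{op}}\le C$ and (8) holds. We choose $s$ and $U$ as functions of $W$. Since only outputs in $I$ were used, $(W,s,U)$ is independent of $(G_a)_{a\notin I}$.

**Lemma 8.5.** *With probability $1-C\delta^{1/24}$, the learner can compute matrices $Y_a$ such that*
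$$\|Y_a-F_UG_a\|_F\le C\delta^{1/4}\sqrt N\qquad\text{for all }a\notin I.$$

*Proof.* By independence, (8) and Fact 5.1(2), with probability $1-o(1)$ every $a\notin I$ satisfies $\|(W-sF_U)G_a\|_F\le C\delta^{1/4}\sqrt N$. It remains to estimate $WG_a$ and to find $s$.

**Estimating $WG_a$.** For a unit vector $X\in\mathcal V$,
$$\langle X,WG_a\rangle=\big\langle(K_B(H)^+)^\top X,\ K_B(G)G_a\big\rangle_{L^2(B)}.$$
This is a known linear combination of the $\Phi(G_{\mathbf a})$, with $\|\psi\|^2\le CN/|B|$. Our choice of $n$ makes $r^kN/(n|B|)$ an arbitrarily small multiple of $\delta^2$.

Apply (6) to all $a\notin I$ and all $X$ in a $\frac12$-net of the unit sphere of size at most $5^N$. Every estimate has error at most $\delta\sqrt N$. For each $a$, choose the matrix minimizing the largest discrepancy from these estimates. It is within $4\delta\sqrt N$ of $WG_a$.

**Finding the sign.** Choose distinct $a_1,a_2,a_3\notin I$. For each $i$, use a separate batch and the empirical mean of $Z$ to form an unbiased estimate $WG_{a_i}+\xi_i$. Given $H$ and $G\in\mathcal E$, the errors $\xi_i$ are independent and centered. By Lemma 8.2, their covariances are at most $\delta^2\mathrm{Id}$. Put
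$$\phi=\Phi_3(G_{a_1},G_{a_2},G_{a_3}),\qquad\hat\phi=\Phi_3(WG_{a_1}+\xi_1,\ WG_{a_2}+\xi_2,\ WG_{a_3}+\xi_3).$$

Expand $\hat\phi$ into eight terms. On $\mathcal E$, each term containing some $\xi_i$ has second moment at most $C\delta^2$. To see this, average first over the errors and then over the $G_{a_i}$, using $\|W\|_{\mathrm{op}}\le C$. The remaining term differs from $s\phi$ by a variable with second moment
$$\big\|\big((W^\top)^{\otimes3}-(sF_U^\top)^{\otimes3}\big)\Phi_3\big\|_F^2\le C\sqrt\delta,$$
by (3) and (8). So $|\hat\phi-s\phi|\le\delta^{1/8}$, except with probability $C\delta^{1/4}$.

The variable $\phi$ is a cubic polynomial with second moment $1$. By Fact 5.1(1), $|\phi|>2\delta^{1/8}$, except with probability $C\delta^{1/24}$. Finally, (6) at order three estimates $\phi$ within $\delta$, since $n=\Omega(r^3\log^3r)$. Comparing the sign of this estimate with that of $\hat\phi$ reveals $s$. Multiply the estimates of $WG_a$ by $s$. ∎

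### 8.5 Proof of Theorem 8.1

Partition $[d]$ into nearly equal sets $I_1,I_2,I_3$. Run the procedure once with $I=I_1$ and once with $I=I_2$. Put $\eta=C\delta^{1/4}$. With probability $1-C\delta^{1/24}$, we obtain
$$\|Y_a-F_UG_a\|_F\le\eta\sqrt N\quad(a\notin I_1),\qquad\|Y'_a-F_{U'}G_a\|_F\le\eta\sqrt N\quad(a\notin I_2).$$
Choose an orthogonal $V$ minimizing $\max_{a\in I_3}\|F_VY'_a-Y_a\|_F$. The minimum is at most $2\eta\sqrt N$. Hence $P=U^\top VU'$ satisfies
$$\|F_PG_a-G_a\|_F\le4\eta\sqrt N\qquad(a\in I_3).\tag{10}$$

We show that $P$ is close to $\pm\mathrm{Id}$. View $G_a\otimes G_a$ as a Kronecker product. Symmetrization and Fact 5.4 with $q=1$ give
$$\mathbb E\big\|\mathrm{avg}_{a\in I_3}G_a\otimes G_a-\mathbb E\,G_1\otimes G_1\big\|_{\mathrm{op}}\le C\sqrt{\frac{\log r}d}\,\big(\mathbb E\|G_1\|_{\mathrm{op}}^4\big)^{1/2}=o(r).$$
Also $\langle F_PG_a,G_a\rangle=\mathrm{vec}(P)^\top(G_a\otimes G_a)\,\mathrm{vec}(P)$. For fixed $P$, this has mean $\frac12\big((\mathrm{Tr}P)^2+\mathrm{Tr}(P^2)\big)$. So with probability $1-o(1)$, uniformly over orthogonal $P$,
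$$\mathrm{avg}_{a\in I_3}\|F_PG_a-G_a\|_F^2=r^2-(\mathrm{Tr}P)^2+o(r^2).$$
By (10), $|\mathrm{Tr}P|\ge(1-C\eta^2)r$. Thus $\min_\pm\|P\mp\mathrm{Id}\|_F\le C\eta\sqrt r$.

With probability $1-o(1)$, all $a$ satisfy $\|G_a\|_{\mathrm{op}}\le C\sqrt r$. Then $\|F_PG_a-G_a\|_F\le C\eta\sqrt N$ for every $a\in[d]$.

Output $Y_a/\sqrt N$ for $a\notin I_1$, and $F_VY'_a/\sqrt N$ for $a\in I_1$. Each output is within $C\eta$ of $F_UQ_a$. Taking $\delta$ small in terms of $m$ and $\varepsilon$ completes the proof. ∎

## 9 Learning from Many Outputs

When $d\ge2r-1$, the samples lie on a variety that can be recovered exactly.

**Theorem 9.1.** *If $2r-1\le d\le e^r$, then $\frac32r^2$ samples suffice to achieve parameter error $O(r^{-1/2})$ with probability $1-o(1)$.*

*Proof.* We work over $\mathbb C$. Write $uv$ for the symmetric product of $u,v\in\mathbb C^r$, and regard a network as the linear map with $Q(uv)=(u^\top Q_av)_{a\in[d]}$. Call $Q$ *good* if $Q(uv)\ne0$ for all nonzero $u,v$. The pairs $([u],[v])$ form a projective variety of dimension $2r-2$, and each pair imposes $d\ge2r-1$ independent linear conditions. So good networks form a nonempty Zariski open set.

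Let $Q$ be good. Then $Q(x^2)=Q(y^2)$ implies $x=\pm y$, and $Q(xv)=\lambda Q(x^2)$ with $x\ne0$ implies $v=\lambda x$. Hence $[x]\mapsto[Q(x^2)]$ embeds $\mathbb P^{r-1}$ as an irreducible projective variety $\mathcal Y_Q$.

**Finitely many candidates.** Let $n_0=r+3\binom r2$. Fix $x_i=e_i$ for $i\le r$, and consider the polynomial map
$$(Q,x_{r+1},\dots,x_{n_0})\mapsto\big(Q(x_i^2)\big)_{i\le n_0}.$$
We show that its differential is injective at some point. Let the remaining seeds be $e_i+te_j$ for $i<j$ and $t=1,2,3$. Choose $Q$ injective on each space $e_i\mathbb C^r+e_j\mathbb C^r$. This is possible because these spaces have dimension $2r-1$.

A kernel vector $(\dot Q,(v_{ijt}))$ satisfies $\dot Q(e_i^2)=0$ and
$$t\,\dot Q(e_ie_j)+Q\big((e_i+te_j)v_{ijt}\big)=0.$$
So the quadratic $(e_i+te_j)v_{ijt}/t$ is the same for $t=1,2,3$. It has three pairwise nonproportional linear factors, and must vanish. Therefore every $v_{ijt}=0$, and $\dot Q=0$.

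It follows that the fiber through a generic point is finite. Express the true network and seeds in the basis given by the first $r$ seeds. The resulting point has a density on the real parameter space, so it is almost surely generic and its network is good. Thus only finitely many normalized networks fit the first $n_0$ samples.

**One more sample.** Take $n=n_0+1\le\frac32r^2$. The learner chooses a real good network $Q'$ and real seeds $x'_i$ that reproduce all $n$ samples, with $x'_i=e_i$ for $i\le r$.

Consider one of the finitely many good candidates for the first $n_0$ samples. If its variety differs from $\mathcal Y_Q$, it meets $\mathcal Y_Q$ in a proper subvariety, which the last sample almost surely avoids. Hence $\mathcal Y_{Q'}=\mathcal Y_Q$.

Every automorphism of $\mathbb P^{r-1}$ is linear, so $Q'(x^2)$ is proportional to $Q((Px)^2)$ for some invertible $P$. The ratio is a regular function on $\mathbb P^{r-1}$, hence constant, and we absorb it into $P$. Thus $Q'_a=P^\top Q_aP$ and $Px'_i=\pm x_i$. In particular, $P$ is real.

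**Whitening.** Let $S=\frac1n\sum_ix_ix_i^\top$ and $S'=\frac1n\sum_ix'_ix_i'^\top$. Then $S=PS'P^\top$, so $U=S^{-1/2}PS'^{1/2}$ is orthogonal. The learner outputs
$$S'^{1/2}Q'_aS'^{1/2}=U^\top S^{1/2}Q_aS^{1/2}U.$$
With probability $1-o(1)$, we have $\|S-\mathrm{Id}\|_{\mathrm{op}}=O(\sqrt{r/n})=O(r^{-1/2})$ and $\max_a\|Q_a\|_F\le2$. The error bound follows. ∎

## 10 Putting Everything Together

**Theorem 10.1.** *Fix $\varepsilon\in(0,1)$ and an integer $m\ge3$. For all large $r$,*
$$n_2(r,d,\varepsilon)=\begin{cases}\Theta(r^2)&\text{if }\ 2r-1\le d\le e^r,\\[3pt]\Theta\big(r^3(r/d)^m\big)&\text{if }\ r^{2/m}\log^3r\le d\le r^{2/(m-1)}/\log r.\end{cases}$$
*The implied constants depend only on $\varepsilon$ and $m$. The lower bounds also hold in the smoothed model of [CLLZ22].*

*Proof.* The first line combines Theorem 6.1(1) with Theorem 9.1. The second combines Theorem 6.1(2) with Theorem 8.1. The last statement is Remark 2.3. ∎

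Taking $m=\lceil2/\gamma\rceil$ for $\gamma<1$ gives Theorem 1.1. Theorem 1.2 follows from Theorem 6.1(2) with $m=\lceil\omega/\gamma\rceil$, together with Theorem 6.1(3).
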